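# How Efficient Can General Trimmed Estimation Be? A Sharp Bound in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The general trimmed estimator (GTE) of Čížek (2008) ranks observations by one function and sums another over the best-ranked fraction λ of the sample. We determine how much efficiency this freedom can buy in linear regression with i.i.d. standard normal errors. We consider smooth, nondegenerate loss and trimming functions of the regressors and the residual that are even in the residual and rank gross errors last. For each λ ∈ [1/2, 1), the supremum of the efficiency that such a GTE can guarantee over all bounded designs is an explicit constant. At λ = 1/2 it is about 44%, against 7% for least trimmed squares. It is approached by estimators that match the breakdown point of least trimmed squares and discard a band of moderate residuals. A weaker information bound holds, whatever the loss, for consistent and asymptotically unique GTEs in regular i.i.d. parametric models.

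## 1 Introduction

Trimming is a simple route to a high breakdown point, but a costly one. The least trimmed squares estimator (LTS; Rousseeuw, 1984) has a Gaussian efficiency of 7.1% when it retains half of the sample. Čížek (2008) embedded LTS in a much larger family, the general trimmed estimators, in which an auxiliary function selects the observations that enter the objective. He introduced this function to handle limited dependent variables. Since both the loss and the auxiliary function can be chosen freely, we ask how efficient a member of the family can be.

Let us first recall what is known for other families. The closest result is due to Hössjer (1992), who showed that a regression S-estimator with breakdown point 1/2 has Gaussian efficiency at most 33%. Croux et al. (2011) solved the multivariate version of that problem. Hössjer (1994) studied the trade-off between efficiency and breakdown for rank-based estimators that trim the largest absolute residuals. In all of these, the ordering of the observations is prescribed.

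Next, high efficiency and a high breakdown point can be combined by other means. Examples are MM-estimators (Yohai, 1987), constrained M-estimators (Mendes and Tyler, 1996), trimming of pairwise differences (Stromberg et al., 2000), and adaptive reweighting (Gervini and Yohai, 2002). These results do not say what can be achieved by retaining a fixed fraction of observations while rejecting gross errors. To our knowledge, the optimum over both functions has not been determined.

We determine it in Gaussian linear regression, for smooth and nondegenerate functions that are even in the residual and rank gross errors last. The functions may depend on the regressors and need not be monotone. No such GTE guarantees, over all bounded designs, an efficiency above an explicit constant $e^*(\lambda)$, where $e^*(1/2)\approx0.44$. Conversely, every smaller efficiency is exceeded by a GTE that matches the breakdown point of LTS. The auxiliary function thus improves on LTS by a factor of about six, and no further improvement is possible in this class.

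Section 2 introduces the estimators and the assumptions. The bounds are stated in Section 3 and illustrated in Section 4. Proofs are collected in the Appendix.

## 2 General trimmed estimator

We define the estimator (Section 2.1), list the assumptions (Section 2.2), and reduce its limit law to a single function (Section 2.3).

### 2.1 Definition

Let $z_1,\dots,z_n$ be a sample, $s(z;\beta)$ a loss function, and $r(z;\beta)$ a trimming function. Fix $\lambda\in[1/2,1)$ and integers $h=\lambda n+O(1)$. At a given $\beta$, the $h$ observations with the smallest values of $r(z_i;\beta)$ are *retained*, with ties resolved in favour of the smaller loss. Let $S_n(\beta)$ be the sum of their losses. A GTE is a measurable $\hat\beta_n$ with $S_n(\hat\beta_n)\le\inf S_n+1/n$.

Except in Theorem 3.3, we consider the model
$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad x_i\in\mathcal X=\{1\}\times\mathbb R^{p-1},\quad p\ge2,$$
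with parameter space $\mathbb R^p$ and
$$s(x,y;\beta)=\rho(x,y-x^\top\beta),\qquad r(x,y;\beta)=\tau(x,y-x^\top\beta).$$
This is the general form of functions invariant under the shifts $(y,\beta)\mapsto(y+x^\top\theta,\beta+\theta)$. LTS corresponds to $\rho=\tau=u^2$, where $u$ denotes the residual.

### 2.2 Assumptions

**Assumptions D**

**D1** The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i\sim N(0,1)$ is independent of $x_i$.

**D2** The vector $x_i$ is bounded and $Q=E\,x_ix_i^\top$ is nonsingular.

A distribution of $x_i$ satisfying D2 is called a *design*. An estimator with limit law $N(0,Q^{-1}/e)$ has efficiency $e$.

**Assumptions F**

**F1** The functions $\rho$ and $\tau$ are continuously differentiable on $\mathcal X\times\mathbb R$ and even in $u$.

**F2** $\tau(x,u)\to\infty$ as $|u|\to\infty$, uniformly for $x$ in bounded sets.

**F3** For some $x_0\in\mathcal X$, the $\lambda$-quantile $q_0$ of $\tau(x_0,\varepsilon)$ has two properties. First, $\partial_u\tau(x_0,u)\neq0$ whenever $\tau(x_0,u)=q_0$. Second, $\partial_u\rho(x_0,u)\ne0$ for some $u$ with $\tau(x_0,u)<q_0$.

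Evenness expresses invariance under a change of sign of $(y,\beta)$. Assumption F2 says that gross errors are the first observations to be trimmed. Assumption F3 corresponds to Čížek's requirements of a bounded density at the trimming point and a nonsingular score variance.

By F2, F3, and the implicit function theorem, for $(x,v)$ near $(x_0,q_0)$ the set
$$A(x,v)=\{u:\tau(x,u)\le v\}$$
is a symmetric union of a fixed number of compact intervals. Their endpoints $\pm u_j(x,v)$, with $u_j>0$, are continuously differentiable, and $\partial_u\rho(x,\cdot)$ does not vanish identically on $A(x,v)$.

We call a design *local* if this description holds for all $x$ in its support and all $v$ near the $\lambda$-quantile $q$ of $\tau(x_i,\varepsilon_i)$. Every design concentrated sufficiently near $x_0$ is local. If $\rho$ and $\tau$ do not depend on $x$, all designs are local.

### 2.3 Effective loss

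For an even, absolutely continuous function $w$, put
$$M(w)=E\,w(\varepsilon),\qquad N(w)=E\{(1-\varepsilon^2)w(\varepsilon)\},\qquad D(w)=E\,w'(\varepsilon)^2 .$$

**Lemma 2.1** *Let Assumptions D and F hold, let the design be local, and suppose that $\sqrt n(\hat\beta_n-\beta^0)=O_p(1)$. Then there is a constant $c$ such that $\rho(x,u)=c$ whenever $x$ is in the support of the design and $\tau(x,u)=q$. Define*
$$w_x(u)=\{c-\rho(x,u)\}\,I(\tau(x,u)\le q).$$
*The matrices $\Gamma=E\{N(w_x)xx^\top\}$ and $\Sigma=E\{D(w_x)xx^\top\}$ are positive definite, and*
$$\sqrt n(\hat\beta_n-\beta^0)\Rightarrow N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).$$

*Proof:* See Appendix A. □

A $\sqrt n$-consistent GTE therefore behaves like an M-estimator with the effective loss $c-w_x$, which charges the amount $c$ for every trimmed observation.

Constancy of $\rho$ on the trimming boundary is automatic if $\rho=\tau$. When it fails, the objective has jumps of the kind studied by Kim and Pollard (1990). The condition is not among the assumptions of Čížek (2008, Theorem 3.2), so we derive the limit law directly and do not use that theorem.

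## 3 Efficiency bounds

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $Y=|\varepsilon|$ has density $g=2\phi$ and distribution function $G=2\Phi-1$ on $[0,\infty)$. Let $R=(1-G)/g$ be the Mills ratio. The efficiency of LTS is (Rousseeuw and Leroy, 1987)
$$e_L(\lambda)=\int_0^{G^{-1}(\lambda)}y^2g(y)\,dy .$$

For $\mu\ge0$, define the nondecreasing functions
$$\psi_{1,\mu}(y)=y+\mu\,G(y)/g(y),\qquad \psi_{2,\mu}(y)=\{y-\mu R(y)\}_+ .$$
For $0\le m\le\lambda$, let $a_m=G^{-1}(m)$ and $b_m=G^{-1}(m+1-\lambda)$, so that $P(a_m<Y<b_m)=1-\lambda$. Put
$$H(m,\mu)=\int_0^{a_m}\psi_{1,\mu}^2\,g+\int_{b_m}^\infty\psi_{2,\mu}^2\,g,\qquad e^*(\lambda)=\sup_{0<m<\lambda}\ \inf_{\mu\ge0}H(m,\mu).\tag{1}$$

The first result bounds the asymptotic variance from below.

**Theorem 3.1** *Let Assumptions D and F hold, and suppose that the GTE is $\sqrt n$-consistent for every design. Then for every $e>e^*(\lambda)$ there is a design under which*
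$$\sqrt n(\hat\beta_n-\beta^0)\Rightarrow N(0,V),\qquad V\succeq Q^{-1}/e .$$
*If $\rho$ and $\tau$ do not depend on $x$, the GTE has the same efficiency under all designs, and this efficiency is at most $e^*(\lambda)$.*

*Proof:* See Appendix B. □

The bound is sharp, and approaching it costs nothing in breakdown point.

**Theorem 3.2** *For every $e<e^*(\lambda)$ there are $C^\infty$ functions $\rho(u)$ and $\tau(u)$ satisfying Assumptions F, and a number $e_1>e$, with the following properties.*

*(i) Under Assumptions D, $\sqrt n(\hat\beta_n-\beta^0)\Rightarrow N(0,Q^{-1}/e_1)$ for every design.*

*(ii) If every $p$ of the vectors $x_1,\dots,x_n$ are linearly independent, the GTE stays bounded when up to $\min\{n-h,h-p\}$ observations are replaced arbitrarily.*

*If the residuals are divided by a positive scale statistic $\hat\sigma_n$, then (i) remains valid when $\hat\sigma_n\to1$ in probability. Statement (ii) remains valid when $\hat\sigma_n$ stays bounded away from $0$ and $\infty$ under the replacements.*

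*Proof:* See Appendix B. □

For $h=\lfloor(n+p+1)/2\rfloor$, part (ii) gives the breakdown point $(\lfloor(n-p)/2\rfloor+1)/n$. This is the maximum for regression equivariant estimators (Rousseeuw and Leroy, 1987, Chapter 3).

Finally, a weaker bound holds for an arbitrary loss and without F2. It also applies to regular nonlinear and limited dependent variable models.

**Theorem 3.3** *Let $z_i$ be i.i.d. from a model $\{P_\beta\}$ that is differentiable in quadratic mean at an interior point $\beta^0$, with score $\dot\ell$ and information $\mathcal I$. Let $r(z;\beta)$ be continuous in $\beta$. Assume that, under $P_{\beta^0}$:*

*(a) the distribution function of $r(z;\beta^0)$ is continuous and strictly increasing near its $\lambda$-quantile $q$;*

*(b) $\hat\beta_n$ is a consistent exact minimizer of $S_n$, and the set of minimizers has diameter $o_p(n^{-1/2})$;*

*(c) with $\mathcal T=\{z:r(z;\beta^0)>q\}$, the matrix $\mathcal I_{\mathcal T}=\mathcal I-P(\mathcal T)\operatorname{Cov}(\dot\ell\mid\mathcal T)$ is nonsingular.*

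*Then, for every $\theta\in\mathbb R^p$,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\ \sup_{\|\beta-\beta^0\|\le C/\sqrt n} n\,E_\beta\{\theta^\top(\hat\beta_n-\beta)\}^2\ \ge\ \theta^\top\mathcal I_{\mathcal T}^{-1}\theta .$$

*Proof:* See Appendix B. □

## 4 Examples of trimmed estimators

Table 1 compares the bounds. Its entries are numerical evaluations of the formulas and are not used in the proofs.

**Table 1.** Gaussian efficiencies.

| Retained fraction λ | 0.50 | 0.75 | 0.90 |
|---|---|---|---|
| LTS: $e_L(\lambda)$ | 0.071 | 0.276 | 0.561 |
| Supremum under Assumptions F: $e^*(\lambda)$ | 0.439 | 0.731 | 0.897 |
| Bound for even $\tau(u)$ without F2: $1-e_L(1-\lambda)$ | 0.929 | 0.992 | 0.999 |

### 4.1 Trimming moderate residuals

For $\lambda=1/2$, the optimum in (1) lies at $a_m\approx0.51$, $b_m\approx1.60$, and $\mu\approx1.03$. On clean data, the estimator of Theorem 3.2 approximately applies the score $\psi_{1,\mu}$ to absolute residuals below 0.51 and the score $\psi_{2,\mu}$ to those above 1.60, up to a distant cut-off. It trims the band in between, where its loss is flat.

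The band acts as a reserve. Gross errors are ranked behind it, so when they appear, observations from the band take their place in the objective.

The auxiliary function is essential for this gain. If $\rho=\tau$, then $w_x\ge0$, and Lemma A.2(i) with $\mu=0$ replaces $e^*(\lambda)$ by $e_L(\lambda)$ in Theorem 3.1.

### 4.2 Trimming small residuals

In Gaussian regression with an even trimming function $\tau(u)$, Theorem 3.3 gives
$$\mathcal I_{\mathcal T}=\left[1-E\{\varepsilon^2I(\tau(\varepsilon)>q)\}\right]Q\preceq\{1-e_L(1-\lambda)\}Q .$$
To approach this bound, take $\tau(u)=-u^2$ and $\rho(u)=(u^2-a^2)_+$ with $G(a)$ slightly above $1-\lambda$.

The objective is then the sum of the $h$ largest losses, so it is convex. With probability tending to one, it equals the sum of all $n$ losses on a neighbourhood of $\beta^0$. The GTE thus has the efficiency $E\{Y^2I(Y>a)\}$ of the corresponding M-estimator. It retains gross errors, however, and is not robust.

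## 5 Conclusion

In Gaussian regression, a smooth, nondegenerate, sign-symmetric GTE that retains half of the sample and rejects gross errors can guarantee an efficiency of about 44% over all bounded designs, and no more. The limit has two sources. The effective score vanishes on the trimmed set, and fitting a remote correct observation must on average cost no more than trimming it.

Several questions remain open. The sharp bound does not cover asymmetric functions or rank-dependent weights. We have analysed the new estimators only through their Gaussian limit law and their breakdown point. Their maximum bias, their behaviour under other error distributions, and their computation require separate study.

## Appendix

Appendix A treats the objective function and the variational problem, and Appendix B proves the theorems. In the regression model we set $\beta^0=0$ without loss of generality. The unit vectors of $\mathbb R^p$ are $\mathbf e_1,\dots,\mathbf e_p$.

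### A Lemmas on the objective function and the effective loss

*Proof of Lemma 2.1:* Write $\rho_i(\beta)=\rho(x_i,\varepsilon_i-x_i^\top\beta)$ and $I_i(\beta,v)=I(\tau(x_i,\varepsilon_i-x_i^\top\beta)\le v)$. Put
$$K_n(\beta,v)=\sum_{i=1}^n I_i(\beta,v),\qquad T_n(\beta,v)=\sum_{i=1}^n\rho_i(\beta)I_i(\beta,v).$$
Their means per observation are
$$\bar K(\beta,v)=E\int_{A(x,v)}\phi(u+x^\top\beta)\,du,\qquad \bar T(\beta,v)=E\int_{A(x,v)}\rho(x,u)\phi(u+x^\top\beta)\,du .$$
At $\beta=0$, both are continuously differentiable in $v$ near $q$, with
$$\partial_v\bar K(0,v)=2E\sum_j\frac{\phi(u_j)}{|\partial_u\tau(x,u_j)|}>0,\qquad \partial_v\bar T(0,v)=2E\sum_j\frac{\rho(x,u_j)\phi(u_j)}{|\partial_u\tau(x,u_j)|}.$$
Let $c$ be the ratio of the second derivative to the first at $v=q$. Subtracting $c$ from $\rho$ does not change the estimator, so we assume $c=0$. We speak of the *constant case* if $\rho(x,u_j(x,q))=0$ for all $j$ and all $x$ in the support.

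By symmetry, the terms linear in $\beta$ vanish. Hence $\bar K(\beta,v)-\bar K(0,v)$ and $\bar T(\beta,v)-\bar T(0,v)$ are $O(\|\beta\|^2)$, and
$$\bar T(\beta,v)-\bar T(\beta,q)=\bar T(0,v)-\bar T(0,q)+O(\|\beta\|^2|v-q|).\tag{2}$$

**1. Fluctuations.** Fix $C$ and let $\|\beta\|,|v-q|\le Cn^{-1/2}$. The functions
$$I_i(\beta,v)-I_i(0,q),\qquad \rho_i(\beta)I_i(\beta,v)-\rho_i(0)I_i(0,q)$$
have envelopes of $L_2$-norm $O(n^{-1/4})$. Indeed, the indicators agree unless $\varepsilon_i$ is within $O(n^{-1/2})$ of some $\pm u_j(x_i,q)$. Dividing the parameter range into $O(\delta^{-p-1})$ cells of diameter $\delta n^{-1/2}$ gives brackets of $L_2$-size $O(\delta^{1/2}n^{-1/4})$.

The expected supremum of an empirical process is at most a constant times the bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). The centred sums of these functions are therefore $O_p(n^{1/4})$ uniformly. The same holds with strict inequality in $I_i(\beta,v)$.

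In the constant case, the functions $\rho_i(\beta)\{I_i(\beta,v)-I_i(\beta,q)\}$ have envelopes and brackets smaller by a further factor $n^{-1/2}$. Their centred sums are then $O_p(n^{-1/4})$ uniformly.

**2. The threshold.** Let $\hat q(\beta)$ be the $h$th smallest trimming value. By Step 1,
$$K_n(\beta,v)=K_n(0,q)+n\{\bar K(0,v)-\lambda\}+O_p(n^{1/4}),$$
and likewise for the count with strict inequality. Also, $K_n(0,q)-h=O_p(n^{1/2})$. Since $\partial_v\bar K(0,q)>0$, we obtain, uniformly for $\|\beta\|\le Cn^{-1/2}$,
$$\hat q(0)-q=O_p(n^{-1/2}),\qquad \hat q(\beta)-\hat q(0)=O_p(n^{-3/4}),\tag{3}$$
and only $O_p(n^{1/4})$ observations are tied at $\hat q(\beta)$.

Put $\Delta_n(\beta)=T_n(\beta,\hat q(\beta))-T_n(\beta,q)$. The objective $S_n(\beta)$ differs from $T_n(\beta,q)+\Delta_n(\beta)$ only by losses of tied observations. This difference is $O_p(n^{1/4})$ in general and $O_p(n^{-1/4})$ in the constant case. At a nonrandom $\beta$, there are almost surely no ties near $q$.

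We split $\Delta_n(\beta)$ into a centred sum and a mean part, both evaluated at $v=\hat q(\beta)$. By (2), (3), and $\partial_v\bar T(0,q)=0$, the mean parts of $\Delta_n(\beta)$ and $\Delta_n(0)$ differ by $o_p(n^{1/4})$. In the constant case, $\partial_v\bar T(0,v)=O(|v-q|)$, and they differ by $O_p(n^{-1/4})$.

**3. Only the constant case can occur.** Steps 1 and 2 and $\sqrt n$-consistency give
$$\inf S_n-S_n(0)=O_p(n^{1/4}).\tag{4}$$
Suppose that the constant case fails. By continuity,
$$\varsigma^2=2E\sum_j\rho(x,u_j(x,q))^2\phi(u_j(x,q))>0.$$
Take $\beta_n=tn^{-1/2}\mathbf e_1$ with $t>0$. The summands of $T_n(\beta_n,q)-T_n(0,q)$ are bounded, with mean $O(1/n)$ and variance $\{t\varsigma^2+o(1)\}n^{-1/2}$. Lindeberg's theorem gives
$$n^{-1/4}\{T_n(\beta_n,q)-T_n(0,q)\}\Rightarrow N(0,t\varsigma^2).$$

By (3), the asymptotic tail bounds for $\sqrt n|\hat q(\beta_n)-q|$ do not depend on $t$. For a fixed $\beta$, apply the maximal inequality to $\rho_i(\beta)\{I_i(\beta,v)-I_i(\beta,q)\}$, indexed by $v$ alone. Its constants do not depend on $\beta$, because $\phi$ is bounded. Hence there is $C_1$, independent of $t$, such that
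$$\limsup_n P\big(|\Delta_n(\beta_n)-\Delta_n(0)|>C_1n^{1/4}\big)\le0.1 .$$
Given any $C_2$, a sufficiently large $t$ now yields
$$\liminf_nP\big(S_n(\beta_n)-S_n(0)<-C_2n^{1/4}\big)\ge1/3.$$
This contradicts (4).

**4. The limit law.** In the constant case, Steps 1 and 2 show that, uniformly for $\|\beta\|\le Cn^{-1/2}$,
$$S_n(\beta)-S_n(0)=-\sum_{i=1}^n\{w_{x_i}(\varepsilon_i-x_i^\top\beta)-w_{x_i}(\varepsilon_i)\}+o_p(1).$$
The functions $w_x$ are uniformly Lipschitz and differentiable outside finite sets. The centred sum can therefore be linearized (van der Vaart, 1998, Lemma 19.31), and the mean can be expanded using $\phi''(u)=(u^2-1)\phi(u)$. Uniformly for bounded $t\in\mathbb R^p$,
$$S_n(t/\sqrt n)-S_n(0)=t^\top Z_n+\tfrac12t^\top\Gamma t+o_p(1),\tag{5}$$
where $Z_n=n^{-1/2}\sum_i x_iw_{x_i}'(\varepsilon_i)\Rightarrow N(0,\Sigma)$. The matrix $\Sigma$ is positive definite because $D(w_x)>0$ on the support.

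In particular, $\inf S_n-S_n(0)=O_p(1)$. If $\theta^\top\Gamma\theta\le0$ for some $\theta\ne0$, taking $t=\pm C\theta$ with large $C$ in (5) would contradict this. So $\Gamma$ is positive definite. Comparing (5) at $t=\sqrt n\hat\beta_n$ and at $t=-\Gamma^{-1}Z_n$ gives $\sqrt n\hat\beta_n=-\Gamma^{-1}Z_n+o_p(1)$. □

We turn to the variational problem and omit the index $\mu$ where it is fixed. Put $\kappa(y)=1+\mu-y^2$, so that
$$N(w)+\mu M(w)=\int_0^\infty w\kappa g,\qquad \kappa g=(yg+\mu G)'=\{yg-\mu(1-G)\}'.\tag{6}$$
We use the classical facts that $R$ is decreasing and that $y/(1+y^2)\le R(y)\le1/y$. The next lemma is an isoperimetric inequality for intervals.

**Lemma A.1** *Let $0\le\mu\le3$, $0<\alpha<\gamma<\infty$, and $G(a)=G(\gamma)-G(\alpha)$. Then*
$$\int_0^a\kappa g=\psi_1(a)g(a),\qquad \int_\alpha^\gamma\kappa g\le\psi_1(a)\{g(\alpha)+g(\gamma)\}.$$

*Proof:* The identity follows from (6). For the inequality, let $\bar g=E\{g(Y)\mid\alpha<Y<\gamma\}$. Substitute $s=(y^2-\alpha^2)/2$, and write $S=(\gamma^2-\alpha^2)/2$ and $\omega(s)=(\alpha^2+2s)^{-1/2}$. Then
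$$\bar g=g(\alpha)\,\frac{\int_0^S\exp(-2s)\,\omega(s)\,ds}{\int_0^S\exp(-s)\,\omega(s)\,ds}.$$
Since $\omega(s/2)\le\sqrt2\,\omega(s)$ and $\omega$ is decreasing, the integral in the numerator is at most
$$\frac1{\sqrt2}\int_0^{2S}\exp(-s)\,\omega(s)\,ds\le\frac{1+\exp(-S)}{\sqrt2}\int_0^S\exp(-s)\,\omega(s)\,ds .$$
Thus $\sqrt2\,\bar g\le g(\alpha)+g(\gamma)$.

Let $\nu=E(Y^2\mid\alpha<Y<\gamma)$ and $\nu_0=E(Y^2\mid Y<a)$. Then $d=\nu-\nu_0\ge0$, and the identity shows that $0<1+\mu-\nu_0\le4$. Jensen's inequality and $\nu_0\le a^2$ give $\exp(-d/2)\le\bar g/g(a)$. Therefore
$$\frac{\int_\alpha^\gamma\kappa g}{\int_0^a\kappa g}=1-\frac d{1+\mu-\nu_0}\le1-\frac d4\le\frac12\exp\Big(1-\frac d2\Big)\le\frac{\sqrt2\,\bar g}{g(a)}\le\frac{g(\alpha)+g(\gamma)}{g(a)}.\qquad\square$$

We pass from intervals to functions by the level-set method familiar from symmetrization (Talenti, 1976).

**Lemma A.2** *Let $0\le\mu\le3$. Let $w\ge0$ be even, Lipschitz, and compactly supported, with $P(w(Y)>0)\le m<1$. Then*

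*(i)* $\displaystyle N(w)+\mu M(w)\le\Big\{D(w)\int_0^{G^{-1}(m)}\psi_1^2\,g\Big\}^{1/2}$,

*(ii)* $\displaystyle -N(w)-\mu M(w)\le\Big\{D(w)\int_{G^{-1}(1-m)}^\infty\psi_2^2\,g\Big\}^{1/2}$.

*Proof:* (i) Put $\Psi=\psi_1\circ G^{-1}$ and $\pi(t)=P(w(Y)>t)$. For $t>0$, the set $\{y\ge0:w(y)>t\}$ is a countable union of disjoint bounded intervals, each of probability at most $\pi(t)$. Two of them share an endpoint only if $t$ is a local minimum value of $w$, and there are only countably many such values. For all other $t$, Lemma A.1 and the monotonicity of $\Psi$ give
$$\int_{\{w>t\}}\kappa g\le\Psi(\pi(t))\sum_{y>0:\,w(y)=t}g(y).$$
Integrating over $t$ and using the area formula, we get
$$\int_0^\infty w\kappa g\le E\big[\Psi\{\pi(w(Y))\}\,|w'(Y)|\,I(w(Y)>0)\big].$$
The decreasing rearrangement $w^*$ of $w(Y)$ on $(0,1)$ satisfies $\pi(w^*(s))\le s$ and vanishes for $s\ge m$. Hence
$$E\big[\Psi\{\pi(w(Y))\}^2I(w(Y)>0)\big]\le\int_0^m\Psi(s)^2\,ds.$$
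The Cauchy–Schwarz inequality proves (i).

(ii) Where $y\le\mu R(y)$, we have $y^2\le\mu$ and so $\kappa(y)>0$. By (6), therefore, $\kappa g\ge(\psi_2g)'$ almost everywhere. Since $\psi_2(0)=0$, integration by parts gives $-\int w\kappa g\le\int w'\psi_2g$. The derivative $w'$ vanishes almost everywhere on $\{w=0\}$. The claim now follows from the Cauchy–Schwarz inequality and the monotonicity of $\psi_2$. □

**Lemma A.3** *Let $w$ be even, Lipschitz, and compactly supported. Suppose that $P(w(Y)\neq0)\le\lambda$, $M(w)\ge0$, and $N(w)\ge0$. Then $N(w)^2\le e^*(\lambda)D(w)$.*

*Proof:* Let $m=P(w(Y)>0)$, so that $P(w(Y)<0)\le\lambda-m$. Apply Lemma A.2(i) to $w_+$ and Lemma A.2(ii) to $w_-$. Since $D(w)=D(w_+)+D(w_-)$,
$$N(w)\le N(w)+\mu M(w)\le\{D(w)H(m,\mu)\}^{1/2},\qquad0\le\mu\le3 .$$
It remains to show that $\min_{0\le\mu\le3}H(m,\mu)\le e^*(\lambda)$. The function $H(m,\cdot)$ is convex, with
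$$\tfrac12\partial_\mu H(m,\mu)=\int_0^{a_m}\psi_{1,\mu}G-\int_{b_m}^\infty\psi_{2,\mu}(1-G).\tag{7}$$

If $\partial_\mu H(m,3)\ge0$, the minimum over $[0,3]$ is the infimum over all $\mu\ge0$. The claim then follows from (1) for $0<m<\lambda$, and by continuity for $m=\lambda$.

Suppose that $\partial_\mu H(m,3)<0$, as is the case for $m=0$. Since $\psi_{1,3}\,g=yg+3G\le4G$, equation (7) yields
$$H(m,3)\le\int_{b_m}^\infty\psi_{2,3}(4R+\psi_{2,3})\,g\le E\big[\{Y-3R(Y)\}_+\{Y+R(Y)\}\big].$$
The product $(y-3R)(y+R)$ decreases in $R\ge0$. At $R=y/(1+y^2)$ it equals
$$(y^2-2)\,\frac{y^2(y^2+2)}{(y^2+1)^2}\le(y^2-2)_+ .$$
Consequently,
$$H(m,3)\le E(Y^2-2)_+=\sqrt2\,g(\sqrt2)-\{1-G(\sqrt2)\}<0.26 .$$

We finish by showing that $e^*(\lambda)>0.26$. Choose $m'$ with $b_{m'}=2$. Since $\lambda\ge1/2$, we have $m'\ge G(2)-1/2>G(0.6)>0.45$. By concavity of $G$,
$$\int_0^{a_{m'}}yG\ge\frac{0.45\cdot0.6^2}{3}=0.054,\qquad \int_2^\infty y(1-G)=g(2)-\tfrac32\{1-G(2)\}<0.04 .$$
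By (7), $H(m',\cdot)$ is minimized at $\mu=0$. Hence
$$e^*(\lambda)\ge H(m',0)\ge2g(2)+1-G(2)>0.26.\qquad\square$$

### B Proofs of the efficiency bounds

*Proof of Theorem 3.1:* **1. Reduction to one function.** Consider the designs uniform on the points $x_0,x_0+\eta\mathbf e_2,\dots,x_0+\eta\mathbf e_p$. They are local for small $\eta$, and $q\to q_0$ as $\eta\to0$. By Lemma 2.1 and continuity, $\rho(x_0,\cdot)$ takes a single value on $\{u:\tau(x_0,u)=q_0\}$. Subtract this value from $\rho$ and put
$$w(u)=-\rho(x_0,u)\,I(\tau(x_0,u)\le q_0).$$
This function is even, Lipschitz, and compactly supported. It satisfies $P(w(Y)\ne0)\le\lambda$ and $D(w)>0$.

As $\eta\to0$, we have $N(w_x)\to N(w)$ and $D(w_x)\to D(w)$ uniformly on the support of the design. Hence
$$Q^{-1/2}\Gamma Q^{-1/2}\to N(w)\,\mathrm{Id},\qquad Q^{-1/2}\Sigma Q^{-1/2}\to D(w)\,\mathrm{Id}.$$
It follows that $N(w)\ge0$ and that
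$$Q^{-1/2}V^{-1}Q^{-1/2}\to\{N(w)^2/D(w)\}\,\mathrm{Id}.$$
If $\rho$ and $\tau$ do not depend on $x$, these limits are equalities for every design. By Lemma A.3, both claims follow once we prove $M(w)\ge0$.

**2. Remote correct observations.** Suppose that $M(w)=-d<0$. We construct a design under which the GTE is inconsistent. Designs with remote points were also used by Stefanski (1991), to exhibit the low finite-sample efficiency of high-breakdown estimators.

Choose a small $\zeta>0$ such that $|\rho(x,u)|\le d/2$ whenever $x$ is near $x_0$ and $|\tau(x,u)-q_0|\le\zeta$. Choose $\delta\in(0,1)$ with
$$(1-\delta)P(\tau(x_0,\varepsilon)\le q_0+\zeta)>\lambda.$$
Give the design of Step 1 the weight $1-\delta$, and place mass $\delta$ at $x_0+\sqrt\eta\,\mathbf e_2$.

We use the notation from the proof of Lemma 2.1. The retained set and the set of observations with trimming value at most $q_0$ are nested. Thus, for small $\eta$ and whenever $|\hat q(\beta)-q_0|\le\zeta$,
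$$|S_n(\beta)-T_n(\beta,q_0)|\le\tfrac d2\,|h-K_n(\beta,q_0)|.\tag{8}$$

Let $\beta_\eta=\eta^{-3/4}(\mathbf e_2-x_{02}\mathbf e_1)$, where $x_{02}$ is the second coordinate of $x_0$. Then $|x^\top\beta_\eta|\le\eta^{1/4}$ at the original design points, whereas $x^\top\beta_\eta=\eta^{-1/4}$ at the added point. By F2, as $\eta\to0$,
$$\bar K(\beta_\eta,v)\to(1-\delta)P(\tau(x_0,\varepsilon)\le v)\quad(|v-q_0|\le\zeta),\qquad \bar T(\beta_\eta,q_0)\to(1-\delta)d .$$
For small fixed $\eta$, inequality (8) therefore applies at $\beta_\eta$ with probability tending to one. Writing $o_\eta(1)$ for constants that tend to zero with $\eta$, we get
$$S_n(\beta_\eta)/n\le(1-\delta)d+\tfrac12d\delta\lambda+o_\eta(1)+o_p(1).$$

On the other hand, $\hat\beta_n\to0$ in probability. The design is finite and the sets $A(x,v)$ are finite unions of intervals, so the law of large numbers for $K_n$ and $T_n$ is uniform near $\beta=0$. Applying (8) at $\hat\beta_n$ gives
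$$S_n(\hat\beta_n)/n\ge d-o_\eta(1)-o_p(1).$$
For small $\eta$, this contradicts $S_n(\hat\beta_n)\le S_n(\beta_\eta)+1/n$. □

*Proof of Theorem 3.2:* **1. The effective loss.** Choose $m\in(0,\lambda)$ with $\inf_\mu H(m,\mu)>e$. Since $H(m,\mu)\to\infty$ as $\mu\to\infty$, the infimum is attained at some $\mu\ge0$. Write $a=a_m$ and $b=b_m$.

For $\psi\in L_2(g)$ vanishing on $(a,b)$, put $w_\psi(u)=-\int_a^{|u|}\psi$. Then
$$D(w_\psi)=\int_0^\infty\psi^2g,\qquad N(w_\psi)=\int_0^\infty y\psi g,\qquad M(w_\psi)=\int_0^a\psi G-\int_b^\infty\psi(1-G).$$
All three are continuous in $\psi\in L_2(g)$.

First take $\psi=\psi_{1,\mu}$ on $[0,a]$ and $\psi=\psi_{2,\mu}$ on $[b,\infty)$. By (7), $M=\frac12\partial_\mu H(m,\mu)$, so $M\ge0$ and $\mu M=0$. Also, $N+\mu M=D=H(m,\mu)$. Hence $N>0$ and $N^2/D=H(m,\mu)>e$.

Multiply $\psi$ on $[0,a]$ by a factor slightly above one, which makes $M>0$. Then approximate it by a nonnegative $C^\infty$ function with compact support in $(0,a)\cup(b,\infty)$. The resulting $w_\psi$ is smooth, bounded, and nonincreasing in $|u|$. It vanishes for $a'\le|u|\le b'$, where $0<a'<a$ and $b'>b$, and it satisfies
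$$M>0,\qquad N>0,\qquad N^2/D>e.\tag{9}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put
$$w(u)=w_\psi(u)\chi(|u|-L),\qquad W(t)=E\,w(\varepsilon-t).$$
As $L\to\infty$, the even function $W$ converges locally uniformly, with two derivatives, to $E\,w_\psi(\varepsilon-t)$. This limit is strictly decreasing in $|t|$ and has second derivative $-N<0$ at zero. Moreover, $W(t)\le E\,(w_\psi)_+(\varepsilon-t)$, which does not depend on $L$ and tends to zero as $|t|\to\infty$.

We can therefore fix $L>b'$ so large that $G(L)>\lambda$, that (9) holds for $w$, and that
$$\sup_{|t|\ge\eta}W(t)<W(0)=M(w)\qquad\text{for all }\eta>0.\tag{10}$$

**2. The loss and trimming functions.** Let $\rho=-w+\xi$, where $\xi\ge0$ is smooth and even, vanishes for $|u|\le L+2$, and tends to infinity.

Let $\tau$ be smooth and even, with $\tau\to\infty$. Require $\tau'>0$ on $(0,b)\cup(L+1,\infty)$ and $\tau'<0$ on $(b,L+1)$, and prescribe
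$$\tau(0)=1,\quad\tau(a')=2,\quad\tau(b)=3,\quad\tau(b')=0,\quad\tau(L+1)=-1,\quad\tau(L+2)=4 .$$
Then
$$w<0\ \Rightarrow\ \tau<0,\qquad w>0\ \Rightarrow\ 1\le\tau<2,\qquad \xi>0\ \Rightarrow\ \tau>4.\tag{11}$$
Since $\tau>2$ on $(a',b]$ and $G(b)-G(a')>1-\lambda$,
$$P(\tau(\varepsilon)\le2)<\lambda<P(\tau(\varepsilon)<3).\tag{12}$$
The $\lambda$-quantile of $\tau(\varepsilon)$ thus lies in $(2,3)$, which contains no critical value of $\tau$. Assumptions F hold.

**3. Proof of (i).** We include the scale $\hat\sigma_n$, which may be identically one. Put
$$U_n(\beta)=-\sum_{i=1}^n w\{(\varepsilon_i-x_i^\top\beta)/\hat\sigma_n\}.$$
For every sample and every $\beta$,
$$S_n(\beta)\ge\min\{0,U_n(\beta)\}.\tag{13}$$
Indeed, if all observations with $w<0$ are retained, then $S_n\ge U_n$. Otherwise, by (11), no observation with $w>0$ is retained, and $S_n\ge0$.

Furthermore, $S_n(\beta)=U_n(\beta)$ if at most $h$ trimming values are $\le2$ and at least $h$ are $\le4$. By (12) and the Glivenko–Cantelli theorem for half-spaces, this holds throughout a fixed neighbourhood $B_0$ of zero with probability tending to one.

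Since $U_n(0)/n\to-M(w)<0$, we have $S_n(\hat\beta_n)<0$ with probability tending to one. Then (13) gives
$$U_n(\hat\beta_n)\le S_n(\hat\beta_n)\le\inf_{B_0}U_n+1/n.\tag{14}$$

The function $w$ has bounded variation, and $\sup_u|w(u/\hat\sigma_n)-w(u)|=o_p(1)$. Hence $U_n(\beta)/n\to-E\,W(x^\top\beta)$ in probability, uniformly on $\mathbb R^p$. By D2, $\inf_{\|\theta\|=1}P(|x^\top\theta|>\eta)>0$ for small $\eta$. Together with (10), this shows that zero is a well-separated minimum of the limit. By (14), $\hat\beta_n\to0$ in probability.

The process $\sigma\mapsto n^{-1/2}\sum_ix_iw'(\varepsilon_i/\sigma)$ is centred. Its summands are uniformly Lipschitz near $\sigma=1$, so it is stochastically equicontinuous there. Since $E\,w''(\varepsilon)=-N(w)$, a Taylor expansion gives, for $\beta=o_p(1)$,
$$U_n(\beta)-U_n(0)=\sqrt n\,\beta^\top\{Z_n+o_p(1)\}+\tfrac n2\,\beta^\top\{N(w)Q+o_p(1)\}\beta,$$
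where $Z_n=n^{-1/2}\sum_ix_iw'(\varepsilon_i)\Rightarrow N(0,D(w)Q)$. With (14), this yields
$$\sqrt n\hat\beta_n=-\{N(w)Q\}^{-1}Z_n+o_p(1).$$
This proves (i) with $e_1=N(w)^2/D(w)$.

**4. Proof of (ii).** At least $h$ original observations remain, so the trimming threshold at $\beta=0$ is bounded over all replacements. Because $\tau\to\infty$, the retained residuals are bounded, and so is $S_n(0)$.

The loss is bounded below and tends to infinity. Hence all residuals retained at $\hat\beta_n$ are bounded. At least $p$ of them belong to original observations, whose regressors are linearly independent. This bounds $\hat\beta_n$. □

*Proof of Theorem 3.3:* Fix $\eta>0$. Let $B_0$ be a ball around $\beta^0$ so small that
$$P_{\beta^0}\Big(\sup_{\beta\in B_0}r(z;\beta)\le q+\eta\Big)>\lambda,$$
and put $\mathcal T'=\{z:\inf_{\beta\in B_0}r(z;\beta)>q+\eta\}\subset\mathcal T$. With probability tending to one, no observation in $\mathcal T'$ is retained at any $\beta\in B_0$. As first $B_0$ and then $\eta$ shrink, $P_{\beta^0}(\mathcal T\setminus\mathcal T')\to0$, and so $\mathcal I_{\mathcal T'}\to\mathcal I_{\mathcal T}$.

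Replace each observation in $\mathcal T'$ by an independent draw from $P_{\beta^0}(\cdot\mid\mathcal T')$. Let $\tilde\beta_n$ be the estimator computed from the modified sample. Under $P_{\beta^0}$, the modified sample has the original distribution, so $\tilde\beta_n$ is consistent.

With probability tending to one, the two objectives agree on $B_0$ and both estimators lie in $B_0$. On this event, $\tilde\beta_n$ also minimizes the original objective. By (b), $\sqrt n(\tilde\beta_n-\hat\beta_n)\to0$ in probability. By contiguity, the same holds under $\beta^0+t/\sqrt n$ for each fixed $t$.

The modified observations form a model that is differentiable in quadratic mean. Its score is $\dot\ell$ outside $\mathcal T'$ and $E(\dot\ell\mid\mathcal T')$ on $\mathcal T'$, so its information is $\mathcal I_{\mathcal T'}$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), in which the supremum runs over finite sets of $t$, bounds the risk of $\tilde\beta_n$ from below by that of $N(0,\mathcal I_{\mathcal T'}^{-1})$ for every bowl-shaped loss.

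For the loss $t\mapsto\min\{(\theta^\top t)^2,C'\}$, which is bounded and uniformly continuous, this bound transfers to $\hat\beta_n$. Letting $C'\to\infty$ and then shrinking $B_0$ and $\eta$ completes the proof. □
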